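\documentclass{article}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\paragraph{Proof}}{\hfill$\square$\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Learning Halfspaces from Satisfying Assignments\\ in Nearly Optimal Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the problem of learning the uniform distribution over the satisfying assignments of an unknown halfspace on the $n$-dimensional Boolean cube. De, Diakonikolas and Servedio solved it in time $\mathrm{poly}(n,1/\epsilon)$. Pal and Pokhriyal proposed a fast approach by risk minimization, under assumptions that exclude every nonconstant halfspace. We give a risk minimization algorithm for all halfspaces, with no condition on the weights or on the density of solutions. For $\epsilon\ge n^{-c}$, where $c>0$ is an absolute constant, it reaches variation distance $\epsilon$ from $\tilde O(n/\epsilon^2)$ examples in time $\tilde O(n^2/\epsilon^2)$, which is the time needed to read them. In both bounds the dependence on $n$ is optimal up to logarithmic factors. The main step shows that the empirical marginals determine $\mathrm{poly}(\log n,1/\epsilon)$ linear features from which the distribution can be learned.
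\end{abstract}

\section{Introduction}
\emph{Learning from satisfying assignments} is an unsupervised problem in computational learning theory. The learner sees independent uniform points of $F=f^{-1}(1)$, for an unknown Boolean function $f$, and must build a sampler within variation distance $\epsilon$ of the uniform distribution $U_F$. The set $F$ may be an exponentially small part of the cube, so errors have to be small relative to $|F|$. De, Diakonikolas and Servedio \cite{DDS} introduced the problem and solved it for halfspaces with $\mathrm{poly}(n,1/\epsilon)$ time and examples, by combining online learning, approximate counting of knapsack solutions and statistical query learning. To our knowledge this is still the best published guarantee for general halfspaces on the cube. They also proved cryptographic hardness for intersections of two halfspaces and for quadratic threshold functions. Continuous versions are studied in \cite{CDS} and in work on truncated statistics \cite{LMZ,VW}. In particular, Liu et al.\ \cite{LSSW} give a fast algorithm with optimal sample complexity for a Gaussian truncated by a halfspace. It uses exact formulas for Gaussian moments, which are not available on the cube.

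Pal and Pokhriyal \cite{PP} approach the problem through parameter estimation. Their main theorem states a running time of $\Theta(n\epsilon^{-2}\log(1/\delta))$. It assumes that the log loss is a known convex Lipschitz function of a linear form, and that the model contains $U_F$. A finite log loss gives every point positive probability, so these assumptions force $f\equiv1$. For halfspaces that running time is impossible: we show that $\Omega(n^2/\log n)$ input bits must be read.

We prove that parameter estimation comes within logarithmic factors of this limit. Up to additive terms of lower order in $n$, our algorithm uses $\tilde O(n\epsilon^{-2})\log(1/\delta)$ examples and spends $O(n)$ steps on each (Theorem \ref{main}). Nearly all of this work goes into fitting a product distribution, that is, into computing marginals. The additive structure of the fitted parameters then yields a short list of features, and two small risk minimization problems over these features finish the task. A statistical query lower bound gives evidence that the factor $\epsilon^{-2}$ is needed too (Theorem \ref{lower}).

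Several ingredients come from earlier work. The marginals are normalized Chow parameters \cite{Chow}. Reconstruction from these is known for additive error, in time $\tilde O(n^2)$ times a superpolynomial function of $1/\epsilon$ \cite{OS,DDFS}, but additive error says nothing about sparse $F$. Enclosing $F$ in a slightly larger set is the densifier idea of \cite{DDS}. We also use exponential tilting with a local limit theorem, as in \cite{BH}, dissociated sets as in \cite{TV}, linear weak learners in the spirit of \cite{Kalai}, outlier removal \cite{BFKV,DV}, and logistic boosting \cite{FHT}. The new parts are the construction of the features and Lemmas \ref{key} and \ref{enclose}.

\section{Risk Minimization}\label{risk}
We write the cube as $\{0,1\}^n$ and let $f$ be the indicator of a nonempty halfspace $F$. Expectation under $U_F$ is $\E_F$. The \emph{log loss} of a distribution $P$ at $x$ is $-\log P(x)$. Our goal is a set $A$ with $|A\triangle F|\le\epsilon|F|$, which suffices because
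\[
d_{TV}(U_A,U_F)=1-\frac{|A\cap F|}{\max(|A|,|F|)}\le\frac{|A\triangle F|}{|F|}.
\]
Reading one bit of an example, drawing a uniform random real, and each real operation (including $\exp$, $\log$ and rounding) cost one step. We use the Chernoff, Bernstein and VC bounds in their standard forms \cite{SB}.

Let $\epsilon,\delta\le1/2$. In the algorithm $n$ serves only as an upper bound on the number of coordinates, so we assume $n\ge100$. Put
\[
L=C_0\log(n/\epsilon),\qquad \kappa=\epsilon/L^5,\qquad \eta=\epsilon/L^8,\qquad M=L^{14}/\eta^4 .
\]
The symbol $\Lambda$ stands for any quantity bounded by a fixed power of $L/\epsilon$. These powers, and the implied constants in the proofs, do not depend on the constant $C_0$. We take $C_0$ so large that $L$ exceeds every constant, and $e^L$ every fixed power of $nL/\epsilon$, that occurs below.

We first show that some product distribution has nearly optimal log loss at every point of $F$.

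\begin{lemma}\label{tilt}
There is a product distribution $\mu(x)\propto e^{w\cdot x}$ such that $F=\{x:w\cdot x>\theta\}$ for some $\theta$ not attained by $w\cdot x$, and $\mu(x)\ge1/(4n|F|)$ for all $x\in F$.
\end{lemma}
\begin{proof}
We take $w$ to be a positive multiple of a weight vector of $F$. If $F$ contains at least half of the cube, a small multiple gives $\mu\ge1/(4|F|)$ everywhere. Otherwise $\mu(F)$ moves continuously from below $1/2$ towards $1$ as the multiple grows, and we choose $\mu(F)=1/2$. Let $t=\min_F\mu$. Every point outside $F$ has mass at most $t$. Summing over the cube edges $\{x,x'\}$ with $x\in F$ and $x'\notin F$, the Efron--Stein inequality gives
\[
\frac14=\mathrm{Var}_\mu f\le\sum\frac{\mu(x)\mu(x')}{\mu(x)+\mu(x')}\le n|F|t .
\]
\end{proof}

\textbf{Fixing constant coordinates.} Draw $O(n/\epsilon)$ examples and fix every coordinate on which they all agree. By a union bound over the $3^n$ subcubes, with probability $0.99$ the resulting subcube contains a $1-\epsilon/30$ fraction of $F$. Since $U_F\le4n\mu$, with probability $0.99$ no example shows a coordinate value of $\mu$-probability below $e^{-L}$. Until Section \ref{mainsec} we replace $F$ by its restriction to the subcube and $\mu$ by its marginal on the free coordinates, and we discard examples outside the subcube. (If no coordinate is free, we return the single point.) We still have $F=\{w\cdot x>\theta\}$ and $\mu\propto e^{w\cdot x}$, and now
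\begin{equation}\label{dom}
U_F\le8n\mu,\qquad \mu(x_i=0)\ge e^{-L},\qquad\mu(x_i=1)\ge e^{-L}.
\end{equation}

\textbf{Fitting a product distribution.} Let $p_i=\E_Fx_i$. Among product distributions, the empirical log loss is minimized by the empirical marginals $\hat p_i$. Compute these from $O(nL/\eta^2)$ examples, and flip coordinates so that $\hat p_i\le1/2$. Put $\tilde p_i=\hat p_i+1/n$. By Bernstein's inequality, with probability $0.99$,
\begin{equation}\label{marg}
|\hat p_i-p_i|\le\eta\sqrt{\tilde p_i/n}\qquad\text{for all }i.
\end{equation}
We assume (\ref{dom}) and (\ref{marg}) until Section \ref{mainsec}.

\textbf{Forming buckets.} Let $\gamma_0=\eta/\sqrt n$ and $\gamma_1=\eta^2/(ML)$. Scan the coordinates in increasing order of $\hat u_i=\log(\tilde p_i/(1-\tilde p_i))$, and cut them into buckets $B_1,\dots,B_K$ as follows. Suppose $B_j$ starts with a coordinate of value $a$. Let $u_j$ be $a$ rounded down to a multiple of $\gamma_0$, and let $q_j=1/(1+e^{-u_j})$. Keep adding the next coordinate $i$ as long as
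\[
\hat u_i\le a+\gamma_0,\qquad\text{or}\qquad \hat u_i\le a+\gamma_1\ \text{ and }\ |B_j|q_j<M .
\]
Write $n_j=|B_j|$, $m_j=n_jq_j$ and $\sigma_j^2=m_j(1-q_j)$. A bucket is \emph{heavy} if $m_j\ge M$ and \emph{light} otherwise. Let $\nu$ be the product distribution with marginal $q_j$ on $B_j$. Note that $1/(2n)\le q_j\le0.52$.

\begin{lemma}\label{buckets}
We have $K\le\sqrt n\Lambda$, and at most $\Lambda$ buckets are light. There are computable numbers $\rho_j=O(\eta)$ such that
\[
|p_i+1/n-q_j|\le\rho_jq_j\quad(i\in B_j),\qquad \sum_jm_j\rho_j^2=O(\eta^2).
\]
\end{lemma}
\begin{proof}
The $\hat u_i$ lie in an interval of length at most $L$. Consecutive buckets start more than $\gamma_0$ apart, and more than $\gamma_1$ apart if the first is light. This gives both counts. Let $b_j$ be the length of the range of $\hat u$ on $B_j$. Either $b_j\le\gamma_0$, or $b_j\le\gamma_1$ and $m_j\le M+1$. Hence $\sum m_jb_j^2\le n\gamma_0^2+(M+1)\gamma_1L=O(\eta^2)$. By (\ref{marg}) we may take $\rho_j$ to be a constant times $b_j+\gamma_0+\eta/\sqrt{nq_j}$.
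\end{proof}

\begin{lemma}\label{transfer}
We have $\mathrm{Var}_\nu\log(\mu/\nu)=O(L^3)$, and every set $E$ satisfies $U_F(E)\le e^{O(L^2)}\nu(E)+e^{-L}$.
\end{lemma}
\begin{proof}
Let $\mu_i,\nu_i$ be the one-coordinate marginals. Divergence from a product distribution is superadditive, so $\sum_iKL(\mathrm{Ber}(p_i),\mu_i)\le KL(U_F,\mu)\le\log(8n)$. Lemma \ref{buckets} gives $\sum_i\chi^2(\mathrm{Ber}(p_i),\nu_i)=O(1)$. Both divergences dominate the squared Hellinger distance, so
\[
\sum_{i}\sum_{b\in\{0,1\}}\big(\sqrt{\mu_i(b)}-\sqrt{\nu_i(b)}\big)^2=O(L).
\]
For $a,a'>0$ with $|\log(a/a')|\le L$ we have
\begin{align*}
\max(a,a')\log^2(a/a')&\le O(L^2)(\sqrt a-\sqrt{a'})^2,\\
a\log(a/a')-a+a'&\le O(L)(\sqrt a-\sqrt{a'})^2 .
\end{align*}
Thus $\log(\mu/\nu)$ has variance $O(L^3)$ under both measures, and mean $O(L^2)$ under $\mu$. It is a sum of independent terms bounded by $L$. By Bernstein's inequality it is at most $O(L^2)$ outside a set of $\mu$-measure $e^{-2L}$. Now use $U_F\le8n\mu$.
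\end{proof}

\section{Dimension Reduction}\label{dim}
Let $y_j=\sum_{i\in B_j}x_i$. The counts of the heavy buckets can be compressed further. Scan these buckets, and add $j$ to a set $H$ whenever $u_j$ is not a $\{-1,0,1\}$-combination of the values already chosen. At the end, each heavy $j$ has a vector $v_j\in\{-1,0,1\}^H$ with $u_j=v_j\cdot u_H$, and for $j\in H$ we take the unit vector.

The subset sums of $u_H$ are distinct multiples of $\gamma_0$, so $k=|H|$ satisfies $2^k\le2kL/\gamma_0+1$. Hence $k\le L$. The scan takes time $\sqrt n\Lambda$ if we keep a table of the signed sums. Our \emph{features} are
\[
z(x)=\big((y_j)_{j\text{ light}},\,Z\big),\qquad Z=\sum_{j\text{ heavy}}y_jv_j .
\]
They are integers of absolute value at most $n$. Let $d$, with $1\le d\le\Lambda$, bound their number.

A \emph{fiber} is a level set of $z$. By construction $\log\nu$ is affine in $z$, so conditioning $\nu$ on a fiber gives the uniform distribution on it. We write $\E[\,\cdot\,|z]$ and $\E[\,\cdot\,|y]$ for uniform conditional averages, and $\|\cdot\|$ for standard deviation under $\nu$. The covariance of $Z$ under $\nu$ is $\Sigma=\sum_{j\text{ heavy}}\sigma_j^2v_jv_j^T$. It satisfies $\Sigma\succeq(M/3)I$ and $\det\Sigma\le n^k$.

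A fiber, and each of its points, is \emph{typical} if
\begin{itemize}
\item $|\Sigma^{-1/2}(Z-\E_\nu Z)|\le L^2$;
\item $|y_j-m_j|\le m_j/2$ for every light $j$ with $m_j\ge L^3$;
\item $\sum_{j\text{ light}}\rho_j^2y_j\le\eta^2L^3$.
\end{itemize}
Under $\nu$ each condition fails with probability $e^{-\Omega(L^3)}$. For the first, apply Bernstein's inequality to each of the $k$ coordinates, which has variance $1$ and summands bounded by $\sqrt{3k/M}$. The other two follow from the Chernoff bound and Lemma \ref{buckets}. By Lemma \ref{transfer},
\begin{equation}\label{typ}
U_F(\text{atypical points})\le2e^{-L}.
\end{equation}

\begin{lemma}\label{local}
Let $X=\sum_{j\text{ heavy}}\beta_j(y_j-m_j)$ be uncorrelated with $Z$ under $\nu$. On every typical fiber:
\begin{enumerate}
\item[(a)] $|\E[X|z]|=O(\eta)\|X\|$;
\item[(b)] $\E[\,|X-b|\;|\,z]\ge\|X\|/4$ for every real $b$;
\item[(c)] with probability at least $1-e^{-L}$, all heavy $j$ have $|y_j-m_j|\le m_j/2$.
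\end{enumerate}
\end{lemma}
\begin{proof}
The light buckets are independent of the heavy ones under $\nu$ and can be ignored. Scale so that $\|X\|\in\{0,1\}$. Let $Z_0$ be the value of $Z$ on the fiber. Put $\tau=\Sigma^{-1}(Z_0-\E_\nu Z)$ and $|\xi|_\Sigma^2=\xi^T\Sigma\xi$, so that $|\tau|_\Sigma\le L^2$. For complex $s$ with $|s|\le1$,
\[
\E_\nu[e^{sX}\one_{Z=Z_0}]=(2\pi)^{-k}\int_{[-\pi,\pi]^k}\E_\nu e^{sX+(\tau+\mathrm i\xi)\cdot(Z-Z_0)}\,d\xi .
\]
The coefficient of $y_j$ in the exponent is $c_j=s\beta_j+(\tau+\mathrm i\xi)\cdot v_j$.

The region $|\xi|_\Sigma\le L^2$ lies inside the domain of integration. There we have $\max|c_j|=O(L^{5/2}/\sqrt M)$ and $\sum\sigma_j^2|c_j|^2=O(L^4)$. Also $\log\E_\nu e^{c_j(y_j-m_j)}=\sigma_j^2(c_j^2/2+O(|c_j|^3))$. As $X$ and $Z$ are uncorrelated, the integrand equals
\[
\exp\big(s^2\|X\|^2/2-|\tau|_\Sigma^2/2-|\xi|_\Sigma^2/2+O(\eta^2)\big).
\]

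Outside that region, write $[b]$ for the distance from $b$ to $2\pi\mathbb Z$. We apply $|1-q+qe^{\mathrm ib}|\le e^{-\Omega(q(1-q)[b]^2)}$ to each coordinate after tilting it by $\mathrm{Re}\,c_j\in[-1,1]$. Together with the preceding estimate at $\xi=0$ and $\mathrm{Re}\,s$, this bounds the modulus of the integrand by
\[
O(1)\exp\Big(-|\tau|_\Sigma^2/2-\Omega\Big(\sum\sigma_j^2[\mathrm{Im}\,c_j]^2\Big)\Big).
\]
Here $\sum\sigma_j^2[\mathrm{Im}\,c_j]^2\ge\frac12\sum\sigma_j^2[\xi\cdot v_j]^2-1$. If all $|\xi_j|\le1/L$, the last sum equals $|\xi|_\Sigma^2>L^4$. Otherwise a single $j\in H$ contributes at least $M/(3L^2)\ge L^4$ to it.

We have $(2\pi)^{-k/2}(\det\Sigma)^{-1/2}\ge e^{-L^2}$, and a standard Gaussian in $\mathbb R^k$ has mass $e^{-\Omega(L^4)}$ outside radius $L^2$. So the outer region is negligible, and
\[
\E_\nu[e^{sX}\one_{Z=Z_0}]=\frac{e^{-|\tau|_\Sigma^2/2}}{(2\pi)^{k/2}\sqrt{\det\Sigma}}\Big(e^{s^2\|X\|^2/2}+O(\eta^2)\Big).
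\]
Taking $s=0$ gives $\nu(Z=Z_0)\ge e^{-O(L^4)}$. The event in (c) fails with $\nu$-probability at most $2ne^{-M/12}$, which proves (c). For $\|X\|=1$, division gives $\E[e^{sX}|z]=e^{s^2/2}+O(\eta^2)$. Jensen's inequality with $s=\pm\eta$ proves (a). For (b), take $s=\mathrm i$ and use $\E|X-b|\ge1-|\E e^{\mathrm iX}|$.
\end{proof}

We now split the unknown linear form. For $i\in B_j$, let $r_i$ and $\Delta_i$ be the deviations of $w_i$ and $p_i$ from their averages over $B_j$. Then $|\Delta_i|\le2\rho_jq_j$. Put $Y=r\cdot x$, so that $\E[Y|y]=0$ and $w\cdot x-Y$ is linear in $y$. Projecting the heavy part of $w\cdot x-Y$ onto $Z$ in $L^2(\nu)$ gives
\begin{equation}\label{split}
w\cdot x-\theta=\ell^*(z)+X+Y,
\end{equation}
with $\ell^*$ affine and $X$ as in Lemma \ref{local}. By Lemma \ref{buckets} and Cauchy--Schwarz,
\[
|\E_FX|\le\sum_j|\beta_j|(\rho_jm_j+n_j/n)=O(\eta+M^{-1/2})\|X\| .
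\]
Also $|X|\le n\|X\|$ everywhere. With (\ref{typ}) and Lemma \ref{local}(a) this gives
\begin{equation}\label{xsmall}
\big|\E_F\big[X-\E[X|z]\big]\big|=O(\eta)\|X\|.
\end{equation}
Finally, $F$ is a superlevel set of $w\cdot x$. So for every nonempty subset $O$ of the cube,
\begin{equation}\label{pos}
\sum_{x\in O}f(x)\big(w\cdot x-\E_{x'\sim U_O}\,w\cdot x'\big)\ge0 .
\end{equation}

Inequality (\ref{pos}) says that the information lost on different fibers cannot cancel. The marginals therefore control the loss on any union of fibers, and the next lemma exploits this. Write $\av\phi=|F|^{-1}\sum_x\phi(x)$. Call bucket $j$ \emph{small} if $m_j<L^3$, and \emph{mixed} at $x$ if $0<y_j<n_j$.

\begin{lemma}\label{key}
Let $C$ be a union of typical fibers, let $h:C\to(0,1)$ depend only on $z$, and put $\omega=h(1-h)$. Suppose that $\av{h\one_C}\le2L$ and $\av{\omega\one_C}\ge\kappa$. Suppose also that for each small $j$, the set $C_j=\{x\in C:j\text{ is mixed at }x\}$ is empty or has $\av{\omega\one_{C_j}}\ge\kappa m_j$. Then $\av{(f-h)\ell^*\one_C}$ is positive, and
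\[
\av{(f-h)\ell^*\one_C}\ge\tfrac14\av{\omega|\ell^*|\one_C}.
\]
\end{lemma}
\begin{proof}
Let $V=\av{\omega\one_C}$ and $\lambda=\kappa/V\le1$. Let $\pi$ be the distribution proportional to $\omega$ on $C$, and put $D=\E_\pi|w\cdot x-\theta|>0$. Conditioning (\ref{split}) on $y$ gives $\E_\pi|\ell^*+X|\le D$. Hence, by Lemma \ref{local}(b) and (a),
\begin{equation}\label{three}
\E_\pi|Y|\le2D,\qquad\|X\|\le4D,\qquad\E_\pi|\ell^*|\le2D .
\end{equation}
Call a bucket \emph{active} if it is mixed somewhere on $C$, and let $I$ be the union of the active buckets. We first prove
\begin{equation}\label{ysmall}
\sum_{i\in I}r_i\Delta_i\le O(\eta L^2D/\lambda).
\end{equation}
Put $\psi_j=y_j(n_j-y_j)/(n_j(n_j-1))$, with $\psi_j=0$ if $n_j=1$. Given $y$, the buckets hold independent uniform subsets of prescribed sizes. So if a vector $a$ sums to zero on every bucket, then for every vector $b$,
\begin{equation}\label{slice}
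\E[(a\cdot x)(b\cdot x)|y]=\sum_j\psi_j\sum_{i\in B_j}a_ib_i .
\end{equation}
If $j$ is not small, typicality and Lemma \ref{local}(c) give $\E[\psi_j|z]\ge q_j/10\ge1/n$ on $C$. In particular $j$ is active. If $j$ is small and mixed, then $\psi_j\ge1/n_j$, so a small active bucket has $\E_\pi\psi_j\ge\pi(C_j)/n_j\ge\lambda q_j$. Thus the linear form
\[
T(x)=\sum_{j\text{ active}}\frac1{\E_\pi\psi_j}\sum_{i\in B_j}\Delta_ix_i
\]
has coefficients of size at most $20\rho_j/\lambda$ on $B_j$. By (\ref{slice}), the left side of (\ref{ysmall}) equals $\E_\pi[TY]$.

Fix a fiber in $C$. Given $y$, Hoeffding's bound for sampling without replacement \cite{Hoeffding} shows that $T$ is centered and subgaussian with variance proxy $O(\lambda^{-2}\sum\rho_j^2y_j)$. On the event of Lemma \ref{local}(c) this is $O(\eta^2L^3/\lambda^2)$. Hence $|T|=O(\eta L^2/\lambda)$ on all but a $2e^{-L}$ fraction of the fiber, and $|T|=O(n\eta/\lambda)$ everywhere.

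Next, (\ref{slice}) gives $\E[x_iY|z]=r_i\E[\psi_j|z]$ for $i\in B_j$. So $|r_i|\le n\,\E[\,|Y|\;|\,z]$ whenever $j$ is mixed somewhere on the fiber. The other buckets contribute nothing to $Y$, and therefore $|Y|\le n^2\,\E[\,|Y|\;|\,z]$ on the whole fiber. It follows that
\[
\E[\,|TY|\;|\,z]\le O\big(\eta L^2/\lambda+e^{-L}n^3\eta/\lambda\big)\,\E[\,|Y|\;|\,z].
\]
Averaging over $\pi$ and using (\ref{three}) proves (\ref{ysmall}).

Now partition the whole cube by the values of $z$ and of the coordinates outside $I$. Inside $C$ the parts are exactly the fibers. All inactive buckets are light, so the deviation of $w\cdot x$ from its average on a part is $\sum_{i\in I}r_ix_i+X-\E[X|z]$. By (\ref{pos}), the sum over the parts inside $C$ is at most the sum over all parts. With (\ref{xsmall}), (\ref{three}) and (\ref{ysmall}) we get
\begin{align*}
\av{f\,(w\cdot x-\E[w\cdot x|z])\one_C}&\le\sum_{i\in I}r_i\Delta_i+\E_F\big[X-\E[X|z]\big]\\
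&\le O(\eta L^2D/\lambda)=O(VD/L).
\end{align*}
Finally, $f-h$ has the sign of $w\cdot x-\theta$, and $|f-h|\ge\omega$. Since $h$ is constant on fibers,
\begin{align*}
VD&\le\av{(f-h)(w\cdot x-\theta)\one_C}\\
&=\av{(f-h)\ell^*\one_C}+\av{(f-h)\E[X|z]\one_C}+\av{f\,(w\cdot x-\E[w\cdot x|z])\one_C}.
\end{align*}
The middle term is at most $(1+2L)\,O(\eta D)=O(VD/L)$. So the first term is at least $VD/2$, and (\ref{three}) finishes the proof.
\end{proof}

We also need to sample from a set that encloses most of $F$. For a parameter vector $a$ let $P_a(x)\propto e^{a\cdot z(x)}$. This is a product distribution whose marginals are constant on buckets. After tabulating $K$ binomial distributions, we can draw $y$ and $z$ under $P_a$ in time $\sqrt n\Lambda$ without writing down $x$.

\begin{lemma}\label{enclose}
Suppose we are given $Q\in[|F|,2|F|]$, and put $t=1/(200nQ)$. From $\Lambda$ examples, in time $n\Lambda$, we can find $a$ such that with probability $0.98$ the set
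\[
G=\{x\text{ typical}:P_a(x)\ge t\}
\]
has $U_F(G)\ge1-3\kappa$. In every case $|G|\le1/t\le400n|F|$.
\end{lemma}
\begin{proof}
By (\ref{split}), $g=\log\mu-X-Y$ is affine in $z$. Define $a^*$ by $P_{a^*}\propto e^g$. Up to a constant, $\log(\mu/\nu)$ is the sum of $X$, $Y$, a form $b\cdot Z$ and a form in the light counts. These four are uncorrelated under $\nu$, so each has norm $O(L^{3/2})$ by Lemma \ref{transfer}. In particular $|b\cdot v_j|\le1$, and the entries of $a^*$ lie in $[-2L,2L]$.

By symmetry $\E_{P_{a^*}}Y=0$. A heavy bucket has log-odds $u_j+b\cdot v_j$ under $P_{a^*}$, and $\sum\sigma_j^2\beta_jv_j=0$. Hence
\[
\E_{P_{a^*}}X=\sum_j\beta_j\sigma_j^2\big(b\cdot v_j+O((b\cdot v_j)^2)\big)=O(L^{9/2}/\sqrt M).
\]
Jensen's inequality gives $1=\sum_xe^{g+X+Y}\ge e^{-1}\sum_xe^g$, so $\log P_{a^*}\ge g-1$.

On fibers that meet $F$, put $\Gamma(z)=\E_F[w\cdot x|z]-\E[w\cdot x|z]$. This is nonnegative by (\ref{pos}). By (\ref{xsmall}), Lemma \ref{buckets} and Cauchy--Schwarz,
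\[
\E_F\Gamma=\sum_ir_i\Delta_i+O(\eta)\|X\|=O(\eta)(\|Y\|+\|X\|)=O(\eta L^{3/2}).
\]
At a typical point of $F$ we have $g=\E_F[\log\mu|z]-\Gamma-\E[X|z]\ge-\log(8nQ)-\Gamma-1$. As $8e^2<60$, the truncated log loss
\[
l(a,x)=\one_{x\text{ typical}}\,\max\{0,\,-\log P_a(x)-\log(60nQ)\}
\]
satisfies $l(a^*,x)\le\Gamma(z)$ on $F$. By Markov's inequality, the empirical risk of $a^*$ is at most $\kappa/2$ with probability $0.99$.

The loss is convex and $n\Lambda$-Lipschitz in $a$. So the ellipsoid method on the box $[-2L,2L]^d$ finds an $a$ of empirical risk at most $\kappa$ in $\Lambda$ iterations. A typical point with $P_a(x)<t$ has loss greater than $1$, so such points form at most a $\kappa$ fraction of the examples. By the VC bound for halfspaces in $z$, their $U_F$-measure is at most $2\kappa$ with probability $0.99$. Now add (\ref{typ}).
\end{proof}

\section{Gradient Descent}
Fix $a$, $t$ and $G$ as in Lemma \ref{enclose}. In this section all functions other than $f$ depend only on $z$, and the sums $\av\cdot$ run over $G$. For a score function $s$ put $h=1/(1+e^{-s})$ and $\omega=h(1-h)$. We minimize the logistic risk
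\[
R(s)=\av{\log(1+e^s)-fs}\ge0 .
\]
Its derivative in a direction $\phi$ is $-\av{(f-h)\phi}$. The next lemma finds a descent direction whenever $h$ is far from Boolean. Put $B=d^2L^2$ and $\zeta=\epsilon/B^3$.

\begin{lemma}\label{direction}
Suppose that $\av h\le2L$, that $\av\omega\ge\epsilon/100$, and that $s$ can be evaluated from $z$ in time $\Lambda$. In time $n^{3/2}\Lambda$ we can list at most $d+1$ functions $\phi:G\to[-1,1]$, each evaluable from $z$ in time $\mathrm{poly}(d)$, such that with probability $1-e^{-L}$ one of them has $|\av{(f-h)\phi}|\ge3\zeta$.
\end{lemma}
\begin{proof}
Let $\pi$ be proportional to $\omega$ on $G$. We sample it by drawing from $P_a$ and accepting with probability $\one_G\,\omega t/P_a$, which succeeds at rate $\Omega(\epsilon/n)$. Draw a multiset $S$ of $\Lambda$ feature vectors in this way.

Consider the sets defined by a constant number of quadratic inequalities in $z$, together with requirements that certain light buckets be mixed and certain others unmixed. They form a class of VC dimension $\mathrm{poly}(d)$. We may therefore assume that $S$ gives the $\pi$-measure of each of them to within $\zeta$.

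Start with $S'=S$ and $J=\emptyset$. For affine $\ell$ write $N(\ell)^2=|S|^{-1}\sum_{z\in S'}\ell(z)^2$. Apply the following rules until neither applies or $\sum_{j\in J}m_j>L^3$.
\begin{enumerate}
\item If a small bucket $j\notin J$ with $n_j\ge2$ is mixed at no more than $(m_j/L^4+1/(100d))|S|$ points of $S'$, delete those points and add $j$ to $J$.
\item If some $z\in S'$ has $\ell(z)^2>B\,N(\ell)^2$ for some affine $\ell$, delete it. Equivalently, the leverage score of $(1,z)$ in $S'$ exceeds $B/|S|$.
\end{enumerate}
We always have $\sum_Jm_j\le2L^3$, so the first rule deletes at most $|S|/4$ points. For the second, consider the product of the nonzero eigenvalues of $\sum_{S'}(1,z)(1,z)^T$. It is a positive integer, at most $e^{(d+1)L}$. At most $d+1$ deletions lower the rank. Any other deletion multiplies the product by one minus the leverage score. So the second rule deletes at most $d+1+O(d^2L)|S|/B\le|S|/4$ points. Thus $|S'|\ge|S|/2$ at the end. Let $C'$ be the set of points of $G$ at which no bucket of $J$ is mixed.

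Suppose first that $\sum_Jm_j>L^3$. Under $\nu$, a bucket $j\in J$ is unmixed with probability at most $(1-2q_j(1-q_j))^{\lfloor n_j/2\rfloor}\le e^{-m_j/4}$. Lemma \ref{transfer} gives $\av{f\one_{C'}}\le2e^{-L}$, while $\av{h\one_{C'}}\ge\av\omega\pi(C')\ge\epsilon/300$. We output $\phi=\one_{C'}$.

Otherwise neither rule applies. Let $C$ be the intersection of $C'$ with the possibly degenerate ellipsoid $\{z:\ell(z)^2\le B\,N(\ell)^2\text{ for all affine }\ell\}$. It contains $S'$, so $\pi(C)\ge1/3$. For each small $j$, either $C_j$ is empty or $\pi(C_j)\ge m_j/L^4$. Since $\av\omega\ge\epsilon/100\ge\kappa L^4$, Lemma \ref{key} applies to $C$. In particular $\ell^*$ is not identically zero on $C$, so $N(\ell^*)>0$.

Put $\ell=\ell^*/N(\ell^*)$. As $\ell^2\le B$ on $S'$, at least $3|S|/(4B)$ points of $S'$ have $|\ell|\ge1/2$. Hence $\pi(C\cap\{|\ell|\ge1/2\})\ge1/(2B)$, and Lemma \ref{key} gives
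\[
\av{(f-h)\ell\one_C}\ge\av\omega/(16B).
\]
Let $\ell_1,\ell_2,\dots$ be an $N$-orthonormal basis of the affine functions, modulo those that vanish on $S'$. We output the functions $\ell_i\one_C/\sqrt B$. On $C$, the function $\ell$ is a combination of the $\ell_i$ with a unit coefficient vector. So one of the outputs has $|\av{(f-h)\phi}|\ge\epsilon/(1600B^{3/2}\sqrt{d+1})\ge3\zeta$.
\end{proof}

\begin{algorithm}[ht]
\SetAlgoLined
\textbf{Input:} $Q$, $a$, $G$\;
\textbf{Initialization:} $s\equiv-\log(400n)$\;
\For{at most $12L^2/\zeta^2+1$ rounds}{
let $\Phi=\{\one_{s>0},\one_{s\le0}\}$, and estimate $\av\omega$ to within $\zeta$\;
if the estimate is at least $\epsilon/50$, add the list of Lemma \ref{direction} to $\Phi$\;
for each $\phi\in\Phi$, find an estimate $c_\phi$ of $\av{(f-h)\phi}$ to within $\zeta$\;
if all $|c_\phi|<2\zeta$, \textbf{output} $A=\{x\in G:s>0\}$ and stop\;
pick $\phi$ with $|c_\phi|\ge2\zeta$ and \textbf{update} $s\leftarrow s+\mathrm{sign}(c_\phi)\frac{\zeta}{6L}\phi$\;
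}
\caption{Descent}\label{descent}
\end{algorithm}

\begin{theorem}\label{gd}
Suppose $|F|\le Q\le(1+\zeta/(4L))|F|$ and $U_F(G)\ge1-3\kappa$. Then Algorithm \ref{descent} can be run with $\Lambda$ examples in time $n^{3/2}\Lambda$, and with probability $0.99$ its output satisfies $|A\triangle F|\le\epsilon|F|/15$.
\end{theorem}
\begin{proof}
Initially $R\le1+\log(400n)\le L$. We show by induction that $R$ decreases. Since $h\le\log(1+e^s)$ and $h\le1$, this keeps $\av h\le R+1\le2L$.

Every round uses fresh draws. The quantity $\av{f\phi}=\E_F[\one_G\phi]$ is estimated from $\Lambda$ examples. The quantity $\av{h\phi}$ is the mean under $P_a$ of $\one_Gh\phi/(|F|P_a)$. This variable is bounded by $400n$ and has absolute mean at most $2L$, so its variance is $O(nL)$. By Bernstein's inequality, $n\Lambda$ draws estimate its mean to within $\zeta/4$. Using $Q$ in place of $|F|$ adds an error of at most $\zeta/2$. The same method estimates $\av\omega$. Each estimate fails with probability at most $e^{-L}$, and there are $\Lambda$ estimates and calls to Lemma \ref{direction}. Assume that all succeed.

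The second derivative of $\log(1+e^s)$ is at most $h$, and $h$ changes by a factor of at most $e$ when $s$ changes by at most $1$. Hence for $|\alpha|\le1$,
\[
R(s+\alpha\phi)\le R(s)-\alpha\av{(f-h)\phi}+3L\alpha^2 .
\]
Each update therefore lowers $R$ by at least $\zeta^2/(12L)$, and the algorithm stops within the allowed number of rounds.

When it stops, Lemma \ref{direction} implies $\av\omega\le\epsilon/40$. We have $1-h\le2\omega$ where $s>0$, and $h\le2\omega$ where $s\le0$. The two indicators in $\Phi$ thus give
\[
\av{(1-f)\one_{s>0}}+\av{f\one_{s\le0}}\le2\av\omega+6\zeta .
\]
Including $F\setminus G$, the relative error is at most $\epsilon/20+6\zeta+3\kappa\le\epsilon/15$.
\end{proof}

\section{Boolean Functions and Main Result}\label{mainsec}
Now $F$ again denotes the original set of satisfying assignments. It remains to guess $Q$ and to raise the success probability.

\textbf{Generating assignments.} Each set $A$ returned by Algorithm \ref{descent} comes with $a$ and $t$ such that $P_a\ge t$ on $A$. Draw $y$ under $P_a$, accept it with probability $\one_A\,t/P_a$, and then place $y_j$ ones uniformly in each $B_j$. Restore the fixed and flipped coordinates. The result is exactly uniform on $A$. The acceptance rate is $t|A|$, so the same procedure also estimates $|A|$.

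\begin{algorithm}[ht]
\SetAlgoLined
\textbf{Input:} $\epsilon$, $\delta$, and examples from $U_F$\;
\For{$O(\log(1/\delta))$ independent runs}{
fix the constant coordinates, fit $\nu$ and build $z$ (Sections \ref{risk} and \ref{dim})\;
draw one more example $x^\circ$ in the subcube\;
\For{$Q$ in a grid of ratio $1+\zeta/(4L)$ on $[e^{-L^3}/\nu(x^\circ),\,200/\nu(x^\circ)]$}{
find $a$ and $G$ by Lemma \ref{enclose}, and a candidate $A$ by Algorithm \ref{descent}\;}
}
for each candidate, estimate $U_F(A)$ and the acceptance rate $t|A|$\;
keep those whose estimates are at least $1-3\epsilon/20$ and $1/(1000n)$, respectively\;
\textbf{Output} the kept candidate of least estimated size, with its sampler\;
\caption{Learning a halfspace from satisfying assignments}\label{learn}
\end{algorithm}

\begin{theorem}\label{main}
Let $f$ be any satisfiable halfspace on the $n$-dimensional cube, and let $F=f^{-1}(1)$. With probability at least $1-\delta$, Algorithm \ref{learn} returns a set $A$ with $|A\triangle F|\le\epsilon|F|$ and an exact sampler for $U_A$. In particular $d_{TV}(U_A,U_F)\le\epsilon$. The algorithm uses $N+\Pi$ examples and time $O(nN)+n^{3/2}\Pi$, where
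\[
N=O\Big(\frac n{\epsilon^2}\,\log^{17}\frac n\epsilon\,\log\frac1\delta\Big),\qquad\Pi=\mathrm{poly}\Big(\log n,\frac1\epsilon,\log\frac1\delta\Big).
\]
The sampler takes expected time $n^{3/2}\Pi$ per assignment.
\end{theorem}
\begin{proof}
Consider one run, and let $F'$ be the restriction of $F$ to its subcube. With probability $0.97$ we have $|F'|\ge(1-\epsilon/30)|F|$, (\ref{dom}) and (\ref{marg}). By Markov's inequality, $\nu(x^\circ)\le100/|F'|$ with probability $0.99$. The points of $F'$ with $\nu(x)<e^{-L^3}/|F'|$ have total $\nu$-measure at most $e^{-L^3}$. By Lemma \ref{transfer}, $x^\circ$ avoids them with probability $0.99$. The grid then contains a $Q$ suitable for Theorem \ref{gd}.

By Lemma \ref{enclose} and Theorem \ref{gd}, the run therefore produces a candidate with $|A\triangle F|\le\epsilon|F|/10$ with probability at least $1/2$. This remains true if we abandon any step that exceeds a constant multiple of its time or example budget, which also bounds the cost of wrong guesses. With probability $1-\delta/2$, some run produces such a candidate. Its acceptance rate is at least $1/(500n)$.

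There are at most $\Pi$ candidates. Using $\Pi$ examples and $n\Pi$ sampler trials, the following hold with probability $1-\delta/2$. Every $U_F(A)$ is estimated to within $\epsilon/20$. Every acceptance rate of at least $1/(2000n)$ is estimated to within a factor $1\pm\epsilon/20$. Every candidate with a smaller rate is dropped. The good candidate is then kept, so the output satisfies $|F\setminus A|\le\epsilon|F|/5$ and $|A|\le(1+\epsilon/4)|F|$. Hence
\[
|A\triangle F|=|A|-|F|+2|F\setminus A|\le\epsilon|F| .
\]
Its acceptance rate is $\Omega(1/n)$, which gives the time of the sampler.

In each run, fixing coordinates and computing marginals take $O(nL/\eta^2)=O(nL^{17}/\epsilon^2)$ examples, with $O(n)$ steps per example. Everything else takes $\Pi$ examples and time $n^{3/2}\Pi$.
\end{proof}

For constant $\delta$ and $\epsilon\ge n^{-c}$, with $c>0$ a small absolute constant, the terms containing $\Pi$ are of lower order. The last theorem shows how little room is left. A \emph{statistical query} of tolerance $\tau$ asks for $\E_F\phi$ to within $\tau$, for a function $\phi$ with values in $[-1,1]$. Answering it by averaging takes about $\tau^{-2}$ examples, so part (c) corresponds to $\tilde\Omega(n/\epsilon^2)$ examples. A related quadratic dependence on $1/\epsilon$ is known for Gaussian halfspaces with noisy labels \cite{DDKWZ}.

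\begin{theorem}\label{lower}
There are constants $\epsilon_0,C>0$ such that the following holds for large $n$ and $1/n\le\epsilon\le\epsilon_0$. Suppose an algorithm learns $U_F$ to variation distance $\epsilon$ with probability at least $1/2$, for every halfspace $F$. Then, in the worst case:
\begin{enumerate}
\item[(a)] it uses $\Omega(n/\epsilon)$ examples;
\item[(b)] it reads $\Omega(n^2/\log n)$ bits of its examples, even if it chooses them adaptively;
\item[(c)] if instead of examples it uses statistical queries of tolerance at least $C\epsilon\log^{3/2}n/\sqrt n$, it makes $n^{\Omega(\log n)}$ of them.
\end{enumerate}
\end{theorem}
\begin{proof}
Here we use the cube $\{-1,1\}^n$, with uniform distribution $U$. For a point $s$ let $R_s=\{x:s\cdot x\ge\theta\}$, and let $F_s$ be its complement. By the de Moivre--Laplace estimates we can choose $\theta=O(\sqrt{n\log n})$ such that $\alpha=U(R_s)$ lies in $[8\epsilon,16\epsilon]$, and moreover $\alpha=\Omega(e^{-0.6\theta^2/n})$. If $s\cdot s'\le n/2$, Hoeffding's inequality for $(s+s')\cdot x/2$ gives
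\[
U(R_s\cap R_{s'})\le e^{-2\theta^2/(3n)}=O(\alpha^{10/9})\le\alpha/2 .
\]
In that case $d_{TV}(U_{F_s},U_{F_{s'}})\ge4\epsilon$. So any fixed output is correct for at most an $e^{-n/8}$ fraction of all $s$. Let $s$ be uniform.

(a) On $m$ examples, the likelihood ratio with respect to $U$ is at most $(1-\alpha)^{-m}$. Hence $1/2\le(1-\alpha)^{-m}e^{-n/8}$.

(b) Suppose at most $b$ bits are read. Once half of an example has been read, reveal the rest. For a given example, let $P$ be the probability that a uniform completion of its revealed bits lies in $F_s$. Its unrevealed bits have joint divergence $\log(1/P)$ from uniform. By symmetry and superadditivity, each one has divergence at most $(2/n)\log(1/P)$.

By the chain rule, the divergence between the transcripts under $U_{F_s}$ and under $U$ is at most $(4b/n)\,\E\max\log(1/P)$. The maximum is over all times and all of the at most $b$ examples touched. For each example, $1/P$ is a nonnegative supermartingale under $U_{F_s}$ that starts below $2$. So this expectation is $O(\log b)$. On the other hand, success has probability at least $1/2$ under $U_{F_s}$ and at most $e^{-n/8}$ under $U$, so the average divergence is $\Omega(n)$. Thus $b\log b=\Omega(n^2)$.

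(c) For a query $\phi$ we have $\E_{F_s}\phi-\E_U\phi=-\alpha\Psi(s)/(1-\alpha)$, where
\[
\Psi(s)=\sum_{T\ne\emptyset}\lambda_{|T|}\hat\phi(T)\prod_{i\in T}s_i,\qquad\lambda_j=\E_U[x_1\cdots x_j\mid x\in R],
\]
and $R=R_{(1,\dots,1)}$. Put $a=\log(1/\alpha)$ and $k=\lceil\log^2n\rceil$. Apply the $(1+1/a,2)$-hypercontractive inequality \cite{OD} to $\one_R$, and to $\one_R$ times the full parity. This gives $\binom nj\max(\lambda_j^2,\lambda_{n-j}^2)\le e^2a^j$. Also $|\lambda_n|=\lambda_1$, since both equal $\binom{n-1}r/|R|$ when the ball $R$ has radius $r$.

By $(2,k)$-hypercontractivity, the part of $\Psi$ of degree at most $k$ has $k$-norm $O(\sqrt{ka/n})$. So does the part of degree at least $n-k$, as we see by multiplying it by the full parity. By Parseval's identity, the remaining part has second moment at most $1/(\alpha\binom nk)$. Markov's inequality now gives $|\Psi(s)|=O(\sqrt{ka/n})$ for all but a $3e^{-k}$ fraction of $s$. For these $s$, the value $\E_U\phi$ is a valid answer. If the oracle gives this answer whenever it is valid, then $q$ queries succeed with probability at most $3qe^{-k}+e^{-n/8}$.
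\end{proof}

\section{Conclusion}
Risk minimization learns the uniform distribution over the satisfying assignments of every halfspace. For $\epsilon\ge n^{-c}$ it uses $\tilde O(n/\epsilon^2)$ examples and time $\tilde O(n^2/\epsilon^2)$. The dependence on $n$ is optimal up to logarithmic factors, while the necessity of $\epsilon^{-2}$ is proved only for statistical queries. We have not optimized the powers of the logarithms, or the power of $1/\epsilon$ in the additive terms. The output set is a function of a few linear forms but need not be a halfspace, and we leave open whether a halfspace can be returned in the same time.

\end{document}
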